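# A short proof of the error bounds for the network function-on-scalar Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sha and Li stated prediction and estimation bounds for the network function-on-scalar Lasso (NFL) under sparsity, Gaussian errors, a restricted eigenvalue condition, and a lower bound on the sparsity penalty. We give a short, self-contained proof in which the fit of one subject is corrected while all other subjects are held fixed. The proof covers the whole stated range of tuning parameters, whereas the original argument needs an extra factor of two, and it sharpens the estimation bound. We also observe that, for a non-zero truth, the stated eigenvalue condition allows only one covariate. The core of our argument does not use that condition. For any number of covariates, it bounds the prediction error and the coefficient error modulo the kernel of the design, provided each subject with non-zero coefficients has a covariate bounded away from zero.

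**Keywords:** function-on-scalar regression; network Lasso; error bounds; restricted eigenvalue condition

**Mathematics Subject Classification:** 62R10, 62J07

## 1. Introduction

Function-on-scalar regression explains a random curve by scalar covariates [1], and sparsity penalties are a common way of selecting those covariates [2, 3]. Barber, Reimherr, and Schill [3] obtained error bounds in this setting by carrying the restricted eigenvalue analysis of Bickel, Ritov, and Tsybakov [4] over to Hilbert spaces. A separate line of work gives each subject its own coefficients and penalizes their differences along a graph [5]. Error bounds for such estimators are known under network compatibility conditions [6] and for pairwise fusion of regression tasks [7].

Sha and Li [8] joined these two lines in the network function-on-scalar Lasso (NFL). Their main theorem bounds its prediction and estimation errors. The only proof we know is theirs, which adapts that of [3, Theorem 4]. It compares the objective at the estimate and at the truth, splits the error over the true support and its complement, and places the error in a cone. It then combines the Cauchy–Schwarz, restricted eigenvalue, and Young inequalities. In the notation introduced below, the cone step assumes $\alpha_1\ge 2(\alpha_0+\alpha_2r)$, although the theorem is stated for $\alpha_1>\alpha_0+\alpha_2r$.

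These steps can be avoided because each subject enters only one term of the loss. We change the coefficients of one subject so that its fitted curve becomes the true mean curve. The objective cannot decrease, and two substitutions in the resulting inequality give all the required estimates.

The ingredients have precedents. Duan and Wang [9, Theorem 4.1] control each task in multi-task learning by treating the coupling penalty as a Lipschitz perturbation. Kim [10, Proposition 2] gives a version in prediction norm that allows singular designs. Local perturbations of a minimizer are also used for total variation denoising on graphs [11]. That a penalty above the noise level removes null coordinates is familiar from soft thresholding [12]. Our noise bound is the Chernoff computation of Laurent and Massart [13, Lemma 1], written out in full.

The contributions are as follows.

(1) We prove the theorem of [8] under its stated assumptions and for its whole stated tuning range, with no cone argument for the error. Our estimation bound stays finite as $\alpha_1$ decreases to $\alpha_0+\alpha_2r$.

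(2) We show that the eigenvalue assumption of [8] forces a single covariate unless the truth is zero. Our proof passes through a more general theorem, which allows any number of covariates and measures the coefficient error modulo the kernel of the design.

(3) The original proof uses the eigenvalue assumption only at the true support. We show that this weaker assumption suffices if also $\alpha_1\ge2\alpha_2r$, but that it does not suffice on the whole stated range.

Section 2 recalls the model. Section 3 states the results and examines their hypotheses, and Section 4 concludes. The proofs are in the Appendix.

## 2. The NFL model

### 2.1. Preliminaries

Let $\mathcal H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a finite vector $z=(z_k)$ with entries in $\mathcal H$, write
$$\|z\|=\Big(\sum_k\|z_k\|^2\Big)^{1/2},\qquad \|z\|_1=\sum_k\|z_k\|,$$
and let $z_S$ be its restriction to an index set $S$.

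The subjects $1,\dots,n$ are the vertices of a graph with edge set $\mathcal E$ and weights $\omega_{ij}>0$. The matrix $X=(x_{id})\in\mathbb R^{n\times p}$ has rows $x_1,\dots,x_n$, and $x_iu=\sum_d x_{id}u_d$ for $u\in\mathcal H^p$. The block diagonal matrix $Z=\operatorname{diag}(x_1,\dots,x_n)$ sends $\beta=(\beta^1,\dots,\beta^n)\in\mathcal H^{np}$ to $(x_1\beta^1,\dots,x_n\beta^n)$.

### 2.2. The estimator

Subject $i$ has true coefficients $\beta^{\star i}\in\mathcal H^p$ and response
$$y_i=x_i\beta^{\star i}+\varepsilon_i. \tag{2.1}$$
We call the subject *active* if $\beta^{\star i}\neq0$. Given $\alpha_1,\alpha_2>0$, an NFL estimator is any minimizer $\widehat\beta$ over $\mathcal H^{np}$ of
$$\frac12\sum_{i=1}^n\|y_i-x_i\beta^i\|^2+\alpha_1\sum_{i=1}^n\|\beta^i\|_1+\alpha_2\sum_{(i,j)\in\mathcal E}\omega_{ij}\|\beta^i-\beta^j\|_1. \tag{2.2}$$
The three terms are the loss, the sparsity penalty, and the fusion penalty.

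## 3. Theoretical properties of NFL

### 3.1. Statistical guarantees

The hypotheses are those of [8], with the same numbering.

**Assumption 1.** The responses are independent and follow (2.1).

**Assumption 2.** The support $S_0\subset\{1,\dots,np\}$ of $\beta^\star$ has $q$ elements.

**Assumption 3.** The matrix $X$ is non-random, and its columns are standardized.

**Assumption 4.** The errors are independent centered Gaussian elements of $\mathcal H$ with a common covariance operator $C$.

**Assumption 5.** For some $\alpha>0$, the inequality $\|Zz\|^2\ge\alpha n\|z\|^2$ holds whenever $z\in\mathcal H^{np}$ and $S\subset\{1,\dots,np\}$ satisfy $|S|\le q$ and $\|z_{S^c}\|_1\le3\|z_S\|_1$.

Fix $\delta\in(0,1)$, put $t=\log(1/\delta)$, and let $\Lambda=(\lambda_k)$ be the eigenvalues of $C$. Let $r$ be the largest weighted degree of the graph, and define
$$c=\big(\|\Lambda\|_1+2\|\Lambda\|_2\sqrt t+2\|\Lambda\|_\infty t\big)^{1/2},\qquad \alpha_0=\sqrt n\,c\,\max_{i,d}|x_{id}|.$$

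**Remark 1.** *The set $S_0$ and the constants come from the Appendix of [8]. There $r$ is written $\|Q\|_\infty$, where $Q$ is the weighted difference operator, and is used through $\|Qz\|_1\le r\|z\|_1$. The best constant in this inequality is the largest weighted degree. Also, the maximum in $\alpha_0$ is printed there without absolute values. Example 2 shows that the theorem would be false with the row-sum norm of $Q$ or with the signed maximum.*

**Remark 2.** *One may instead take $\Lambda$ to be the spectrum of the covariance of $(\varepsilon_1,\dots,\varepsilon_n)$. This can only increase $\alpha_0$, so the results below cover that reading too.*

The first theorem is [8, Theorem 1], with the sharper middle term added in (3.2).

**Theorem 1.** *Suppose that Assumptions 1–5 hold and $\alpha_1-\alpha_0-\alpha_2r>0$. With probability at least $1-\delta$, every minimizer of* (2.2) *satisfies*
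$$\|Z(\widehat\beta-\beta^\star)\|\le\frac{4\alpha_1\sqrt q}{\sqrt{\alpha n}}, \tag{3.1}$$
$$\|\widehat\beta-\beta^\star\|_1\le\frac{4\alpha_1q}{\alpha n}\le\frac{4\alpha_1^2q}{\alpha n(\alpha_1-\alpha_0-\alpha_2r)}. \tag{3.2}$$

We obtain it as a special case of a statement with no eigenvalue condition.

**Theorem 2.** *Suppose that Assumptions 1–4 hold and $\alpha_1-\alpha_0-\alpha_2r>0$. Let $\kappa>0$ satisfy $\max_d|x_{id}|\ge\kappa$ for every active subject $i$. With probability at least $1-\delta$, every minimizer of* (2.2) *has the following properties:*

*(a) $\widehat\beta^i=0$ for every inactive subject $i$;*

*(b) $\|Z(\widehat\beta-\beta^\star)\|\le4\alpha_1\sqrt q/\kappa$;*

*(c) $\|\widehat\beta-\beta^\circ\|_1\le4\alpha_1q/\kappa^2$ for some $\beta^\circ$ with $Z\beta^\circ=Z\beta^\star$.*

When $q\ge1$, Assumption 5 permits the choice $\kappa=\sqrt{\alpha n}$. It also forces $p=1$ and makes $Z$ invertible, so that $\beta^\circ=\beta^\star$. The restriction to one covariate is thus implicit in the hypotheses of [8], and we use it only to pass from Theorem 2 to Theorem 1.

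The design condition of Theorem 2 can be met for every $p$, since it holds for some $\kappa$ whenever $X$ has no zero row. The vector $\beta^\circ$ appears in (c) because the distribution of the data depends on $\beta^\star$ only through $Z\beta^\star$.

### 3.2. Scope of the hypotheses

Nothing in this subsection is needed for Theorems 1 and 2.

The proof in [8] assumes $\alpha_1\ge2(\alpha_0+\alpha_2r)$ but uses Assumption 5 only for $S=S_0$. This weaker form of the assumption can hold with $p\ge2$. Our method covers that variant as well.

**Proposition 1.** *Theorem 1 remains true when Assumption 5 is required only for $S=S_0$, provided that in addition $\alpha_1\ge2\alpha_2r$.*

The additional condition cannot be dropped. Hence no argument that uses Assumption 5 only at $S_0$ can prove Theorem 1 on its whole range.

**Example 1.** Take $n=4$, $p=2$, $C=0$, and unit-weight edges $(1,2)$ and $(3,4)$. Let $\alpha_1=5$ and $\alpha_2=4$, so that $\alpha_1-\alpha_0-\alpha_2r=1$. With $a=\sqrt{2/17}$ and $0\ne f\in\mathcal H$, set
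$$x_1=-x_3=a(4,1),\qquad x_2=-x_4=a(1,4),$$
$$\beta^{\star1}=\beta^{\star3}=(5f,0),\qquad \beta^{\star2}=\beta^{\star4}=(0,5f).$$
Assumption 5 holds for $S=S_0$, because $\|z_{S_0^c}\|_1\le3\|z_{S_0}\|_1$ implies
$$2\|Zz\|\ge\|Zz\|_1\ge a\big(4\|z_{S_0}\|_1-\|z_{S_0^c}\|_1\big)\ge a\|z_{S_0}\|_1\ge a\|z\|/4.$$
The total penalty at $\beta^\star$ is $180\|f\|$. Giving every subject the coefficients $(4f,4f)$ yields zero loss and penalty $160\|f\|$, so the penalty at $\widehat\beta$ is at most $160\|f\|$. The total penalty is $9$-Lipschitz for $\|\cdot\|_1$. Therefore $\|\widehat\beta-\beta^\star\|_1\ge20\|f\|/9$, which exceeds both bounds in (3.2) when $\|f\|$ is large.

The next example justifies the readings in Remark 1.

**Example 2.** Take $p=1$, $n=12$, $x_i=(-1)^i$, $\alpha n=1$, $C=0$, $\alpha_1=3$, and $\alpha_2=1$. Let the graph be a unit-weight star whose center is the only active subject, with a coefficient of norm greater than $14$. The row-sum norm of $Q$ is $2$, and with $r=2$ the bound (3.1) would be $12$. However, the leaves are estimated as zero, since they have degree one and $\alpha_1>\alpha_2$. The center is then soft-thresholded at $\alpha_1+11\alpha_2=14$, so the prediction error is $14$.

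For the signed maximum, take $p=1$, $q=0$, $C\neq0$, and no edges. Let $x_1=-\sqrt{n-1}$ and $x_i=1/\sqrt{n-1}$ for $i>1$. Then $\alpha_1=2c$ would be admissible, and the theorem would assert $\widehat\beta=0$. This requires $\sqrt{n-1}\,\|\varepsilon_1\|\le2c$, whose probability tends to zero as $n\to\infty$.

## 4. Conclusions

The NFL error bounds follow from correcting one subject at a time. The proof uses the fusion penalty only through its Lipschitz constant, so the bounds do not express any gain from pooling neighbors. A result showing such a gain would need a hypothesis relating the graph to the true coefficients, perhaps of the kind used in [6].

## Appendix

*Proof of Theorems 1 and 2.* Part 1 proves (a)–(c) on the event
$$|x_{id}|\,\|\varepsilon_i\|\le\alpha_0\quad\text{for all } i,d. \tag{A.1}$$
Part 2 shows that this event has probability at least $1-\delta$, and Part 3 deduces Theorem 1.

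**Part 1.** Fix a minimizer $\widehat\beta$ and a subject $i$, and put $e_i=x_i(\widehat\beta^i-\beta^{\star i})$. Take any $u\in\mathcal H^p$ with $x_iu=e_i$, and replace $\widehat\beta^i$ by $\widehat\beta^i-u$. The $i$th residual changes from $\varepsilon_i-e_i$ to $\varepsilon_i$, so the loss changes by
$$\langle\varepsilon_i,x_iu\rangle-\tfrac12\|e_i\|^2\le\alpha_0\|u\|_1-\tfrac12\|e_i\|^2.$$
By the triangle inequality on the edges at $i$, the fusion penalty grows by at most $\alpha_2r\|u\|_1$. Since the objective cannot decrease,
$$\tfrac12\|e_i\|^2\le(\alpha_0+\alpha_2r)\|u\|_1+\alpha_1\big(\|\widehat\beta^i-u\|_1-\|\widehat\beta^i\|_1\big). \tag{A.2}$$

If $i$ is inactive, take $u=\widehat\beta^i$. The right side of (A.2) equals $-(\alpha_1-\alpha_0-\alpha_2r)\|\widehat\beta^i\|_1$. Hence $u=\widehat\beta^i=0$ and $e_i=0$, which proves (a).

If $i$ is active, choose $d$ with $|x_{id}|\ge\kappa$. Let $u$ have the entry $e_i/x_{id}$ in position $d$ and zeros elsewhere. The right side of (A.2) is at most $2\alpha_1\|u\|_1\le2\alpha_1\|e_i\|/\kappa$. Hence
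$$\|e_i\|\le4\alpha_1/\kappa,\qquad \|u\|_1\le4\alpha_1/\kappa^2.$$

At most $q$ subjects are active, so summing $\|e_i\|^2$ gives (b). Subtracting each subject's $u$ from $\widehat\beta^i$ produces a vector $\beta^\circ$ with $Z\beta^\circ=Z\beta^\star$, and summing the bounds on $\|u\|_1$ gives (c).

**Part 2.** We may assume $C\ne0$. Put $v=\|\Lambda\|_2$, $b=\|\Lambda\|_\infty$, and $s=\sqrt t/(v+2b\sqrt t)$, so that $1-2sb=sv/\sqrt t>0$. Expanding in an eigenbasis of $C$ shows that $\|\varepsilon_i\|^2$ has the law of $\sum_k\lambda_kg_k^2$, with independent standard normal $g_k$. Comparing power series gives $-\frac12\log(1-2a)\le a+a^2/(1-2a)$ for $0\le a<\frac12$. Thus
$$\log\mathbb E\,e^{s\|\varepsilon_i\|^2}=-\frac12\sum_k\log(1-2s\lambda_k)\le s\|\Lambda\|_1+\frac{s^2v^2}{1-2sb}=s\|\Lambda\|_1+sv\sqrt t=sc^2-t.$$
By independence and Markov's inequality,
$$P\Big(\sum_i\|\varepsilon_i\|^2>nc^2\Big)\le e^{-nt}\le\delta.$$
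Outside this event every $\|\varepsilon_i\|$ is at most $\sqrt n\,c$, so (A.1) holds. This proves Theorem 2.

**Part 3.** The second inequality in (3.2) holds because $0<\alpha_1-\alpha_0-\alpha_2r\le\alpha_1$. If $q=0$, then (a) gives $\widehat\beta=0=\beta^\star$, and we are done.

Let $q\ge1$. Assumption 5 applies to every $z$ with one or two non-zero entries: take $S$ to be the position of an entry of largest norm. Vectors with one non-zero entry give $|x_{id}|\ge\sqrt{\alpha n}$ for all $i,d$. If $p\ge2$, then for $f\ne0$ the non-zero vector $z=(x_{12}f,-x_{11}f,0,\dots,0)$ has $Zz=0$, a contradiction. So $p=1$, and $Z$ is an invertible diagonal matrix. Theorem 2 now applies with $\kappa=\sqrt{\alpha n}$ and $\beta^\circ=\beta^\star$, which gives (3.1) and (3.2). □

*Proof of Proposition 1.* Work on the event (A.1). Let $i$ be active, and choose $d$ with $\beta^{\star i}_d\ne0$. A vector supported at $(i,d)$ satisfies the cone condition for $S_0$, so $|x_{id}|\ge\sqrt{\alpha n}$.

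For $d'\ne d$ and $f\neq0$, consider the vector with entries $x_{id'}f$ at $(i,d)$ and $-x_{id}f$ at $(i,d')$, and zeros elsewhere. It is non-zero and lies in the kernel of $Z$, so it violates the cone condition for $S_0$. This means that $\beta^{\star i}_{d'}=0$ and $|x_{id'}/x_{id}|<1/3$.

Write $w=\widehat\beta^i_{d'}$. Setting this entry to zero and adding $x_{id'}w/x_{id}$ to $\widehat\beta^i_d$ preserves the loss. It changes the total penalty by at most
$$\big[(\alpha_1+\alpha_2r)\,|x_{id'}/x_{id}|-(\alpha_1-\alpha_2r)\big]\,\|w\|.$$
The bracket is negative because $\alpha_1\ge2\alpha_2r$, so $w=0$.

Thus $\widehat\beta^i-\beta^{\star i}$ is supported at $d$ and equals the vector $u$ of Part 1 for this choice of $d$. Parts 1 and 2 therefore give (b) and (c) with $\kappa=\sqrt{\alpha n}$ and $\beta^\circ=\beta^\star$. □
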